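# On convex approximations of chance constraints with exponentially many scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear constraint that may fail in fewer than $k$ scenarios, where the scenarios are the vertices of a binary polytope $Q\subseteq\mathbb R^m$ with a compact formulation. We ask for a small linear program that keeps every feasible solution and admits only solutions with fewer than $K$ failures. For every such $Q$, both $K$ and the size of the program can be $m^{O(\log k)}$, and for path polytopes both can be polynomial. Our main result is that quasi-polynomial size cannot be avoided. When the scenarios are the subgraphs of a complete graph, $k=m$, and $K$ is a sufficiently large polynomial, the least size is $m^{\Theta(\log m)}$, while polynomial size forces $K\ge 2^{m^{\Omega(1)}}$. The lower bound also holds with second-order, exponential and power cones.

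## 1 Introduction

Chance constraints are nonconvex, and the usual remedy is to replace them with a convex surrogate. Sampling provides such surrogates, but their size grows with the inverse of the failure tolerance [6]. What can be done when the tolerance is exponentially small and the distribution has a short description? Angulo [2] introduced a model of exactly this kind. Given a polytope $Q\subseteq\mathbb R^m$ with vertex set $V\subseteq\{0,1\}^m$ and a set $X\subseteq\mathbb R^n$, it reads

$$
\begin{array}{lll}
(\mathrm P_{k-1}) & \min & c^\top x\\
&\text{s.t.}& (\bar a+Az)^\top x\ge b\quad\text{for all but at most $k-1$ points } z\in V\\
&& x\in X.
\end{array}
$$

**Example 1.** In a complete network on $\nu$ nodes, both nodes and links may fail, and a link can work only if its two ends do. The scenarios are the subgraphs of the complete graph, that is, the vertices of
$$Q_\nu=\{z\in[0,1]^m:\ z_{uv}\le z_u,\ z_{uv}\le z_v\ \text{ for every link } uv\},\qquad m=\nu+\tbinom\nu2 .$$

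Besides exact integer formulations, [2] proposes a convex restriction, which asks that the average $\bar\sigma_k(x)$ of the $k$ smallest left-hand sides be at least $b$. This is the Conditional Value-at-Risk (CVaR) approximation [17]. It is shown in [2] to have a compact formulation when $Q$ is the unit hypercube. However, it comes with no bound on what is lost, and Example 2 below shows that the loss can be enormous.

This raises the following question. *If $Q$ has a compact formulation, does the chance constraint have any compact convex approximation that loses only a polynomial factor in the number of failures?* Approximation factors in the risk level were studied for two-sided Gaussian constraints in [15]. We are not aware of earlier work on this question for implicitly given scenarios.

Call a convex constraint a $(k,K)$-approximation if it accepts every solution with fewer than $k$ failures and rejects every solution with at least $K$. Our contributions are the following.

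- Every binary polytope with a compact formulation has a $(k,K)$-approximation in which both $K$ and the size are $m^{O(\log k)}$.
- For path polytopes, including the hypercube, we obtain $K=O(m^2k\log(mk))$ with polynomial size. For order polytopes, including $Q_\nu$, we obtain the same $K$ with size $m^{O(\log k)}$.
- The answer to the question is negative. For $Q_\nu$ and $k=m$, every approximation with polynomial $K$ has size $m^{\Omega(\log m)}$, which matches the upper bound. Every approximation of polynomial size has $K\ge 2^{m^{\Omega(1)}}$.

The upper bounds use the passage from communication protocols to formulations due to Yannakakis [22]; see [7] for a recent application. The closest construction is that of Fiorini, Huynh and Weltge [8], who capture the valid inequalities that cut the hypercube only shallowly. An inequality that cuts off few vertices of $Q$ may cut the hypercube very deeply, so their bound does not apply here.

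Lower bounds for polyhedra nested between two given sets were introduced in [5], building on [9], and truly exponential bounds are now known [19]. These results place no limit on the number of scenarios that the hard inequalities cut off. Respecting such a limit is the main difficulty in our proof.

Section 2 gives the definitions and a general reduction. Section 3 contains the formulations and Section 4 the lower bound, which is extended in Section 5. Section 6 concludes.

## 2 The approach

Logarithms are in base 2, $[r]=\{1,\dots,r\}$, and we assume $m\ge2$ and $2\le k\le 2^m$. For an affine function $f:\mathbb R^m\to\mathbb R$, let
$$T(f):=\{z\in V:\ f(z)<0\},\qquad F_k:=\{f:\ |T(f)|<k\}.$$
A *$(k,K)$-approximation for $Q$* is a convex set $C$ of affine functions with
$$F_k\subseteq C\subseteq F_K .$$

The function $f_x(z):=(\bar a+Az)^\top x-b$ depends affinely on $x$. Hence $f_x\in C$ is a convex constraint, and using it in place of the chance constraint yields an optimal value between those of $(\mathrm P_{K-1})$ and $(\mathrm P_{k-1})$. Conversely, $F_k$ is itself the feasible set of an instance, namely the one with $X=\mathbb R^{m+1}$, $\bar a+Az=(z,1)$ and $b=0$.

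Some loss is inevitable. On the hypercube, the $m$ functions $\sum_{j\ne i}z_j-1$ belong to $F_3$, while their average is negative at $m+1$ or more vertices. CVaR can lose far more.

**Example 2.** In $Q_\nu$, fix a node $u$ and let
$$f(z)=z_u-1+\sum_{v\ne u}(1-z_v)+\sum_{\text{links }e\not\ni u}z_e .$$
Exactly one scenario has a negative value, and at least $2^{\nu-1}$ have value zero. Thus $f\in F_2$, and yet the average of its $K$ smallest values is negative for every $K\le 2^{\nu-1}$.

The *size* $\operatorname{xc}(P)$ of a polyhedron $P$ is the least number of inequalities in an extended formulation of it. Size is subadditive under intersections and Minkowski sums, and it does not increase under taking faces or linear images. For $W\subseteq\{0,1\}^m$, let $N(W)$ be the cone of affine functions that are nonnegative on $V\cap W$. By LP duality,
$$\operatorname{xc}(N(W))\le \operatorname{xc}(\operatorname{conv}(V\cap W))+1. \tag{1}$$

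Our formulations color the scenarios so that some color contains no failure. We identify $\{0,1\}^m$ with $\mathbb F_2^m$. For a number of colors $h\ge2$, put
$$K(h):=\lceil\gamma m^2h\log(mh)\rceil,\qquad d:=\lceil 2\log K(h)\rceil+1,$$
where $\gamma$ is a sufficiently large absolute constant. A *coloring* is a map $\psi\circ H$, where $H:\mathbb F_2^m\to\mathbb F_2^d$ is linear and $\psi:\mathbb F_2^d\to[h]$ is arbitrary. The next statement is a hashed form of the known fact that random partitions are Tverberg partitions [12, 20].

**Proposition 1.** *Let $K=K(h)$. There is a list of $mK$ colorings with the following property. For every $S\subseteq\{0,1\}^m$ with $|S|=K$, some coloring in the list splits $S$ into $h$ classes whose convex hulls have a common point.*

*Proof.* We use two standard facts [16]. There is a centerpoint $p$ of $S$, meaning that every closed halfspace containing $p$ contains at least $K/(m+1)$ points of $S$. Also, halfspaces cut out at most $(K+1)^{m+1}$ different subsets of $S$.

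Choose $H$ and $\psi$ uniformly at random. With probability at least $1-\binom K2 2^{-d}\ge 3/4$, the map $H$ is injective on $S$. In that case the points of $S$ receive independent uniform colors. If $p$ is outside the convex hull of a class, then a closed halfspace containing $p$ misses that class. This has probability at most
$$h(K+1)^{m+1}e^{-K/(h(m+1))}\le 1/4$$
when $\gamma$ is large. So a random coloring works for $S$ with probability at least $1/2$. There are fewer than $2^{mK}$ sets $S$, and hence $mK$ independent colorings work for all of them with positive probability. ∎

**Proposition 2.** *Suppose that each $f\in F_k$ is assigned a set $T^+(f)\subseteq\{0,1\}^m$ with fewer than $h$ points. Suppose also that, for each affine subspace $B\subseteq\mathbb F_2^m$ of codimension at most $d$, there is a polyhedral cone $C_B$ of size at most $R$ with*
$$\{f\in F_k:\ T^+(f)\cap B=\varnothing\}\subseteq C_B\subseteq N(B). \tag{2}$$
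*Then $Q$ has a $(k,K)$-approximation of size at most $4mK^3R$, where $K=K(h)$.*

*Proof.* Let $C_\varnothing$ be the whole space, and define
$$C:=\bigcap_{(H,\psi)}\ \sum_{i=1}^h\ \bigcap_{y:\,\psi(y)=i}C_{H^{-1}(y)},$$
where $(H,\psi)$ runs over the list of Proposition 1. The size of $C$ is at most $mK2^dR\le 4mK^3R$.

Let $f\in F_k$. In each coloring, some color $i$ does not appear on $T^+(f)$. Then $f$ lies in the $i$-th summand, and the other summands contain $0$. Hence $f\in C$.

Now suppose that $f\in C$ is negative on a set $S$ of $K$ vertices. Take the coloring and the common point $p$ given by Proposition 1. We can write $f=f_1+\dots+f_h$, where $f_i$ is nonnegative on the vertices of color $i$. Thus $f_i(p)\ge0$ for every $i$. But $p\in\operatorname{conv}(S)$ gives $f(p)<0$, a contradiction. ∎

## 3 Polynomial and quasi-polynomial formulations

In this section we construct the cones $C_B$.

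### 3.1 Approximating with path polytopes

Consider an acyclic digraph with arc set $E$, in which each arc $e$ has a label $w_e\in\{0,1\}^m$. Suppose that $V$ is the set of label sums of the source–sink paths. The hypercube has this form with $|E|=2m$, and the sets $\{z\in\{0,1\}^m:\sum_i z_i\ge p\}$ considered in [2] have it with $|E|=O(m^2)$.

**Theorem 3.** *Such a polytope has a $(k,K)$-approximation with $K=O(m^2k\log(mk))$ and size $O(mK^5|E|)$.*

*Proof.* Take $T^+(f)=T(f)$, $h=k$ and $C_B=N(B)$, so that (2) holds. Write $B=H^{-1}(y)$ with $H:\mathbb F_2^m\to\mathbb F_2^d$. Replace each node $u$ with copies $(u,y')$ for $y'\in\mathbb F_2^d$, and each arc $e=(u,v)$ with the arcs from $(u,y')$ to $(v,y'+Hw_e)$. The paths from $(\text{source},0)$ to $(\text{sink},y)$ correspond to the original paths whose label sum lies in $B$. Therefore $\operatorname{conv}(V\cap B)$ is a linear image of a flow polytope with $2^d|E|$ inequalities. The result follows from (1) and Proposition 2. ∎

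### 3.2 Approximating with binary polytopes

For general $Q$, we have no small formulation for $\operatorname{conv}(V\cap B)$. We build $C_B$ from faces of $Q$ instead. To find these faces, we combine the halving strategy from query learning [13] with the Karchmer–Wigderson game for parity [14].

Let $\tau:=\lceil\log k\rceil$ and fix $f\in F_k$. A subcube $W\subseteq\{0,1\}^m$ is *clean* if $W\cap T(f)=\varnothing$. A point is *shallow* if it lies in a clean subcube with at most $2\tau$ fixed coordinates.

If $W$ is not clean, let $\mu(W)\in W$ be the coordinatewise majority of $W\cap T(f)$, with ties resolved to $0$. Let $M(f)$ be the set of points $\mu(W)$ obtained from subcubes with fewer than $\tau$ fixed coordinates, and put
$$T^+(f):=\{\mu\in M(f):\ \mu\text{ is not shallow}\}.$$
Note that $|T^+(f)|\le|M(f)|<(2m)^\tau$.

**Proposition 4.** *With this choice of $T^+$, every affine subspace $B\subseteq\mathbb F_2^m$ has a cone $C_B$ that satisfies (2) and has size $m^{O(\log k)}(\operatorname{xc}(Q)+1)$.*

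*Proof.* Let $d':=2\tau\lceil\log(2m)\rceil$. A random linear map $\mathbb F_2^m\to\mathbb F_2^{d'}$ is injective on a given $M(f)$ with probability at least $1/2$. The set $M(f)$ is determined by $T(f)$, for which there are fewer than $2^{mk}$ possibilities. We can therefore fix $mk$ linear maps such that each $M(f)$ is mapped injectively by one of them. We also fix at most $m$ equations defining $B$.

Suppose that Alice holds $z\in B$ and Bob holds $f\in F_k$ with $T^+(f)\cap B=\varnothing$. They find a clean subcube containing $z$ as follows.

1. Bob names a map $H'$ from the list that is injective on $M(f)$. Alice sends $H'z$.
2. At most one point $\mu^*\in M(f)\cap B$ has $H'\mu^*=H'z$. If it exists, it is shallow. Bob then names a clean subcube that contains $\mu^*$ and has at most $2\tau$ fixed coordinates, and Alice sends these coordinates of $z$. If $z$ lies in the subcube, they stop.
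3. Now, for every $\mu\in M(f)$, Bob knows a linear form over $\mathbb F_2$ on which $z$ and $\mu$ differ. It is an equation of $B$, a row of $H'$, or a coordinate. Starting from $W=\{0,1\}^m$, they repeat the following until Bob announces that $W$ is clean. Bob names such a form for $\mu(W)$. By repeatedly halving its support and exchanging parities, they find a coordinate $i$ with $z_i\ne\mu(W)_i$. They then fix coordinate $i$ of $W$ to $z_i$.

Each round of step 3 takes $O(\log m)$ bits and at least halves $|W\cap T(f)|$. Thus there are at most $\tau$ rounds, and every point $\mu(W)$ used belongs to $M(f)$. In total, $O(\log k\log m)$ bits are sent.

Delete the nodes of the protocol tree that no input reaches. The inputs reaching a node $v$ form a product $Z_v\times\mathcal F_v$. To a leaf with output $W$, assign the cone $N(W)$. To an inner node, assign the intersection of its children's cones if Alice speaks, and their sum if Bob speaks. By induction from the leaves, the cone at $v$ contains $\mathcal F_v$ and is contained in $N(Z_v)$. So the cone at the root satisfies (2).

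There are $m^{O(\log k)}$ leaves. At each of them $\operatorname{conv}(V\cap W)$ is a face of $Q$, so (1) gives the size bound. ∎

Proposition 2 with $h=(2m)^\tau$ now gives the following.

**Theorem 5.** *Every binary polytope $Q$ has a $(k,K)$-approximation with $K=m^{O(\log k)}$ and size $m^{O(\log k)}(\operatorname{xc}(Q)+1)$.*

### 3.3 Approximating with order polytopes

The *order polytope* of a poset $\Pi$ is
$$O(\Pi):=\{z\in[0,1]^\Pi:\ z_v\le z_u\text{ whenever }u\le v\}.$$
Its vertices are its binary points [21]. They are closed under coordinatewise minimum $\wedge$ and maximum $\vee$. The polytope $Q_\nu$ is of this type.

**Theorem 6.** *Every order polytope in $\mathbb R^m$ has a $(k,K)$-approximation with $K=O(m^2k\log(mk))$ and size $m^{O(\log k)}$.*

*Proof.* We show that every $\mu\in\{0,1\}^m\setminus T(f)$ is shallow. Then $T^+(f)\subseteq T(f)$, and Propositions 2 and 4 apply with $h=k$. The argument is an uncrossing of the kind used in [18].

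Take an inclusionwise minimal set of coordinates such that fixing them as in $\mu$ gives a clean subcube $W$. Let $I_1$ and $I_0$ be the coordinates fixed to $1$ and to $0$. By minimality, for each $i\in I_1$ there is $z^i\in T(f)$ that agrees with $\mu$ on all fixed coordinates except $i$.

For nonempty $S\subseteq I_1$, put $z^S:=\bigwedge_{i\in S}z^i$. If $i\in I_1\setminus S$, then $z^S\vee z^i\in V\cap W$, so $f(z^S\vee z^i)\ge0$. By induction on $|S|$,
$$f(z^{S\cup\{i\}})=f(z^S)+f(z^i)-f(z^S\vee z^i)<0 .$$
Thus the $z^S$ are $2^{|I_1|}-1$ distinct points of $T(f)$, and $|I_1|\le\log k$. Exchanging $\wedge$ and $\vee$ gives $|I_0|\le\log k$. ∎

## 4 A lower bound

**Theorem 7.** *There is an absolute constant $\alpha>0$ with the following property. Let $m=\nu+\binom\nu2$, $2\le k\le m$ and $k\le K\le 2^{\sqrt m}$. Then every polyhedral $(k,K)$-approximation for $Q_\nu$ has size at least $m^{\alpha\rho-1}$, where*
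$$\rho:=\frac{\log k}{\log(2\log K/\log k)} .$$

Fix $\varepsilon>0$ and let $m^\varepsilon\le k\le m$. The theorem has three consequences.

- If $K\ge K(k)$ is bounded by a fixed polynomial in $m$, then $\rho=\Theta(\log m)$. Together with Theorem 6, the least size is $m^{\Theta(\log m)}$.
- If the size is polynomial, then $K\ge 2^{m^{\Omega(1)}}$.
- If $K=m^{O(\log k)}$, then the size is $m^{\Omega(\log k/\log\log m)}$. So the size exponent in Theorem 5 is optimal up to a factor $O(\log\log m)$.

In the proof, we index groups of scenarios by matrices. Each inequality of a formulation certifies that a function is positive on some family of matrices. Given too few families, we construct a function that is positive at one matrix $U$ and vanishes somewhere in every family containing $U$. This function needs a huge number of zeros and few negative values. We achieve this by making the zeros accessible only through certain coordinates, called keys, whose cost rules out a failure.

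### 4.1 Constructing the scenarios

Let $\beta$ be a sufficiently large integer, $r$ a sufficiently large even integer, and $\theta$ a positive integer, such that
$$2\theta\le r,\qquad (16r/\theta)^\theta\le\min\{k,\beta\},\qquad K\le 2^{r-1}. \tag{3}$$
We choose these values in Section 4.4. Put
$$\ell:=\lceil\theta\log\beta\rceil+1,\qquad s:=r\ell\beta^{19},\qquad q:=\beta^{44}.$$
From (3) we have $r\le\beta$ and $\theta\le\log\beta$, so $\ell\le\log^2\beta+2$.

By a theorem of Bollobás [4], for every sufficiently large even $r$ there is a cubic graph $\Gamma$ on $[r]$ with
$$\operatorname{cut}(S)\ge\tfrac2{11}|S|\qquad\text{whenever }|S|\le r/2, \tag{4}$$
where $\operatorname{cut}(S)$ is the number of edges leaving $S$.

Let $\Omega:=[q]^{r\times\ell}$. We identify the rows of these matrices with the nodes of $\Gamma$. A *pattern* assigns symbols from $[q]$ to a set of cells $S\times D$, where $S$ is a node or an edge of $\Gamma$, and $D$ consists of one or two columns. The pattern that a matrix $Y$ induces on $S\times D$ is written $Y[S,D]$.

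The poset $\Pi$ consists of all patterns, each lying above its restrictions. In addition, it has one *flag* directly above each single-cell pattern in column 1. Thus
$$|\Pi|\le 3r\ell^2q^4\le\beta^{178}.$$
Until Section 4.4, we take $Q=O(\Pi)$, and we write $z(e)$ for the coordinate of $e\in\Pi$.

For $Y\in\Omega$, set the patterns of $Y$ to $1$, leave the $r$ flags above its first column free, and set all other coordinates to $0$. This defines an $r$-dimensional cube whose vertices are vertices of $Q$. Let $\bar z_Y$ be its center. If $f(\bar z_Y)<0$, then $f$ is negative on at least one vertex of each of the $2^{r-1}$ antipodal pairs. By (3),
$$f(\bar z_Y)\ge0\qquad\text{for all }f\in F_K\text{ and }Y\in\Omega. \tag{5}$$

A *cover* is a collection of subsets of $\Omega$ with the following property. Whenever $f\in F_k$ and $f(\bar z_U)>0$, some member $\mathcal B$ contains $U$ and satisfies $f(\bar z_Y)>0$ for all $Y\in\mathcal B$.

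**Proposition 8.** *A $(k,K)$-approximation of size $R$ for $O(\Pi)$ yields a cover with at most $R$ members.*

*Proof.* Take an extended formulation with $R$ inequalities. By (5), the equation $f(\bar z_Y)=0$ defines a face of it, which is nonempty because $0\in F_k$. Let $\mathcal B_j$ be the set of matrices $Y$ for which inequality $j$ is tight on the whole of this face. A feasible point lies outside the face of $Y$ exactly when it is slack in some inequality $j$ with $Y\in\mathcal B_j$. Applying this to a lift of $f\in F_k$ shows that $\mathcal B_1,\dots,\mathcal B_R$ is a cover. ∎

### 4.2 Decomposing families of matrices

For $I\subseteq[r]$, let $e(I)$ be the number of edges of $\Gamma$ inside $I$, and define
$$\phi(I):=|I|+6\operatorname{cut}(I)=19|I|-12e(I).$$
The function $\phi$ is submodular, $\phi(I)\ge|I|$, and $\phi([r])=r$. Call $J\subseteq[r]$ *closed* if $\phi(J)\le\theta$ and $\phi(J')\ge\phi(J)$ for all $J'\supseteq J$. A closed set has at most $\theta\le r/2$ elements. Hence there are at most $(er/\theta)^\theta\le\beta$ closed sets.

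**Proposition 9.** *Let $J$ be closed. Then $\Gamma-J$ is connected. Moreover, if $I$ contains every node of $J$ that has a neighbor outside $J$, then $\phi(I)\ge\phi(J)$.*

*Proof.* If $\Gamma-J$ is disconnected, it has a component $S$ with $|S|\le r/2$. All edges leaving $S$ end in $J$. By (4),
$$\phi(J\cup S)=\phi(J)+|S|-6\operatorname{cut}(S)<\phi(J),$$
which is impossible.

For the second claim, let $S=J\setminus I$. All edges leaving $S$ end in $I\cap J$, so (4) gives
$$\phi(I\cap J)=\phi(J)-|S|+6\operatorname{cut}(S)\ge\phi(J).$$
We also have $\phi(I\cup J)\ge\phi(J)$. By submodularity, $\phi(I)\ge\phi(I\cap J)+\phi(I\cup J)-\phi(J)\ge\phi(J)$. ∎

Let $J$ be closed, and call the cells outside the rows $J$ *free*. A family $\mathcal D\subseteq\Omega$ is *regular with base $J$* if

- all its matrices agree on the rows $J$;
- $|\mathcal D|\ge\beta^{-\theta}q^{(r-|J|)\ell}$;
- for every set $P$ of free cells, at most a fraction $(\beta^{19}/q)^{|P|}$ of $\mathcal D$ takes any prescribed values on $P$.

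The next statement adapts the density-restoring partition of [10, 11]. We charge a set of fixed rows by $\phi$ in place of its cardinality, and this forces the set to be closed.

**Proposition 10.** *Every $\mathcal B\subseteq\Omega$ can be partitioned into regular families and a remainder with fewer than $\beta^{-\theta}|\Omega|$ elements.*

*Proof.* It suffices to find a regular subfamily when $|\mathcal B|\ge\beta^{-\theta}|\Omega|$, since we can then remove it and repeat. For a set of rows $J$ and values $y$ on these rows, let
$$\delta(J,y):=\frac{|\{Y\in\mathcal B:\ Y_J=y\}|}{q^{(r-|J|)\ell}}\le1 .$$
Choose $(J,y)$ maximizing $\delta(J,y)\beta^{-\phi(J)}$, and let $\mathcal D:=\{Y\in\mathcal B:Y_J=y\}$. The choice $J=\varnothing$ shows that the maximum is at least $\beta^{-\theta}$. Hence $\phi(J)\le\theta$ and $\delta(J,y)\ge\beta^{-\theta}$.

For a set of rows $S$ disjoint from $J$ and any values $y'$ on $S$, maximality gives
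$$\delta(J\cup S,(y,y'))\le\delta(J,y)\,\beta^{\phi(J\cup S)-\phi(J)} .$$
The average of the left-hand side over $y'$ is $\delta(J,y)$. So the exponent is nonnegative, and $J$ is closed.

The exponent is also at most $19|S|$. Thus at most a fraction $\beta^{19|S|}q^{-|S|\ell}$ of $\mathcal D$ has $Y_S=y'$. Given a set $P$ of free cells, let $S$ be the set of rows it meets. Summing over the other $|S|\ell-|P|$ cells of these rows gives a fraction at most $\beta^{19|S|}q^{-|P|}\le(\beta^{19}/q)^{|P|}$. ∎

### 4.3 Constructing a function with few failures

Let $J$ be closed and let $t$ be a column. A *gadget of type $(J,t)$* assigns one symbol to each free cell of column $t$, and a list of $s$ symbols to every other free cell. The symbols in column $t$ form its *key*. A matrix *fits* the gadget if each of its free entries is among the symbols assigned to that cell. In a *random* gadget, all symbols are independent and uniform in $[q]$.

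**Proposition 11.** *Let $\mathcal D$ be regular with base $J$. Let $p_t$ be the probability that some matrix of $\mathcal D$ fits a random gadget of type $(J,t)$. Then $\sum_{t=1}^\ell p_t\ge\ell/22$.*

*Proof.* Give every free cell, in every column, a list of $s$ independent uniform symbols. A *selection* chooses one position in each list. Together with the common rows $J$ of $\mathcal D$, it determines a matrix, and we call it *good* if this matrix is in $\mathcal D$. Let $Z$ be the fraction of selections that are good. Then
$$\mathbb E Z=\delta:=|\mathcal D|\,q^{-(r-|J|)\ell}\ge\beta^{-\theta}.$$

Suppose that two selections choose the same position exactly on the set of cells $P$. Given the matrix of the first, the free entries of the second are uniform outside $P$. By regularity, the second is then good with probability at most $\delta\beta^{19|P|}$. Two independent uniform selections agree at each cell with probability $1/s$, independently over cells. Therefore
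$$\mathbb E Z^2\le\delta^2(1+\beta^{19}/s)^{r\ell}\le e\,\delta^2 .$$
By the Paley–Zygmund inequality, with probability at least $1/(4e)>1/11$ we have $Z\ge\delta/2\ge2^{-\ell}$.

Let $\pi_t$ be the fraction of choices of positions in column $t$ that extend to a good selection. Then $Z\le\prod_t\pi_t$. When $Z\ge2^{-\ell}$, the inequality of arithmetic and geometric means gives $\sum_t\pi_t\ge\ell/2$. Hence $\sum_t\mathbb E\pi_t\ge\ell/22$. Finally, fixing any choice of positions in column $t$ turns the lists into a random gadget of type $(J,t)$, so $\mathbb E\pi_t=p_t$. ∎

**Proposition 12.** *Every cover has more than $\beta^\theta$ members.*

*Proof.* Suppose that $\mathcal B_1,\dots,\mathcal B_R$ is a cover with $R\le\beta^\theta$. Partition each member by Proposition 10. The remainders have fewer than $|\Omega|$ elements in total, so some matrix $U$ lies in none of them. For each $j$ with $U\in\mathcal B_j$, let $\mathcal D_j\subseteq\mathcal B_j$ be the regular family containing $U$, and let $J_j$ be its base.

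*Choosing the gadgets.* Draw 22 independent random gadgets of every type. By Proposition 11, the probability that no matrix of $\mathcal D_j$ fits a gadget with base $J_j$ is at most
$$\prod_t(1-p_t)^{22}\le e^{-\ell}<\beta^{-\theta}/2 .$$
Counting the entry of $U$, each cell receives at most $23\ell\beta s$ symbols. The probability that two symbols of some cell coincide is at most
$$\frac{r\ell\,(23\ell\beta s)^2}{2q}\le\frac{265\,\ell^5}{\beta}<\frac12 .$$
We can therefore fix the gadgets so that

- **(a)** for each $j$ with $U\in\mathcal B_j$, some matrix of $\mathcal D_j$ fits a gadget with base $J_j$;
- **(b)** in each cell, all sampled symbols are distinct and differ from the entry of $U$.

*Defining a face.* For a gadget of type $(J,t)$, let $g\in[q]^r$ be its key, completed on the rows $J$ by column $t$ of $U$. Write $g[S]$ for the pattern that $g$ induces on $S\times\{t\}$. Impose the following equations on $O(\Pi)$.

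1. $z(e)=0$ for each single-cell pattern $e$ whose symbol is neither the entry of $U$ nor sampled for that cell.
2. $z(U[S,D])=z(U[S,D'])$ for all $S$ and all $D\subset D'$.
3. For each gadget of type $(J,t)$, each $i\notin J$ and each neighbor $i'$ of $i$ in $\Gamma$: $\ z(g[\{i\}])=z(g[\{i,i'\}])$.
4. For each gadget of type $(J,t)$, each $i\notin J$, each $t'\ne t$ and each symbol $y$ in its list for the cell $(i,t')$: $\ z(e)=z(e')$. Here $e$ is the pattern with $y$ in $(i,t')$, and $e'$ extends $e$ by $g_i$ in $(i,t)$.

Each equation makes a defining inequality of $O(\Pi)$ tight, so together they define a face $\Phi$.

Consider a gadget $G$ with base $J_G$. Since $\Gamma-J_G$ is connected, equations 3 make the coordinates $z(g[\{i\}])$, $i\notin J_G$, equal on $\Phi$. Let $z_G$ denote one of them. By equations 4, every single-cell pattern sampled for $G$ has value at most $z_G$ on $\Phi$.

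Put $z_S:=z(U[S,\{1\}])$ and define
$$f_0(z):=19\sum_{i\in[r]}z_{\{i\}}-12\sum_{S\text{ edge of }\Gamma}z_S+\sum_G\bigl(\theta-\phi(J_G)\bigr)z_G-\theta .$$
Obtain $f$ by adding to $f_0$ a large multiple of the sum of the slacks of the inequalities made tight above. Then $f=f_0$ on $\Phi$, and $f>0$ at every vertex outside $\Phi$.

*Counting the failures.* Let $z$ be a vertex of $\Phi$ and let $I:=\{i:z_{\{i\}}=1\}$. An edge $S$ with $z_S=1$ lies inside $I$, so
$$f(z)\ge\phi(I)+\sum_G\bigl(\theta-\phi(J_G)\bigr)z_G-\theta. \tag{6}$$
All terms of the sum are nonnegative.

Suppose that $z_G=1$ for some $G$, and let $i'\in J_G$ have a neighbor $i\notin J_G$. Equations 3 give $z(g[\{i,i'\}])=1$. The restriction of this pattern to row $i'$ is a pattern of $U$, so $i'\in I$ by equations 2. Proposition 9 now gives $\phi(I)\ge\phi(J_G)$, and $f(z)\ge0$ follows from (6).

Hence, if $f(z)<0$, then all $z_G$ vanish and $|I|\le\phi(I)<\theta$. In that case every single-cell pattern with value $1$ belongs to $U$, and therefore so does every pattern with value $1$. By equations 2, the vertex $z$ is determined by $I$, a set of edges inside $I$, and a subset of the $|I|$ available flags. Thus
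$$|T(f)|\le\sum_{j<\theta}\binom rj2^{3j/2}\,2^{j}\le\Bigl(\frac{2^{5/2}er}{\theta}\Bigr)^\theta<\Bigl(\frac{16r}\theta\Bigr)^\theta\le k,$$
that is, $f\in F_k$.

*Reaching a contradiction.* By (b), the point $\bar z_U$ satisfies equations 1–4 and has all $z_G=0$. So $f(\bar z_U)=r-\theta>0$. By the cover property, some $\mathcal B_j$ contains $U$ and has $f(\bar z_Y)>0$ for all its members $Y$.

By (a), some $Y\in\mathcal D_j$ fits a gadget $G$ with base $J=J_j$. This matrix agrees with $U$ on the rows $J$. By (b), it differs from $U$ in every other cell, and it uses no symbol sampled for another gadget. We check that $\bar z_Y\in\Phi$.

- Equations 1 hold because each entry of $Y$ is sampled or comes from $U$.
- In equations 2, both sides are $1$ if $S\subseteq J$, and $0$ otherwise.
- Equations 3 and 4 hold for $G$ because column $t$ of $Y$ is the completed key $g$. For the other gadgets, both sides are $0$.

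At $\bar z_Y$ we have $z_G=1$, and the other gadget coordinates vanish. Therefore
$$f(\bar z_Y)=\phi(J)+\bigl(\theta-\phi(J)\bigr)-\theta=0,$$
although $Y\in\mathcal B_j$. ∎

### 4.4 Completing the proof

*Proof of Theorem 7.* An approximation contains the constant functions $0$ and $1$. It does not contain $-1$, since $Q_\nu$ has at least $2^\nu\ge2^{\sqrt m}\ge K$ vertices. So it is not an affine subspace, and its size is at least $1$. This settles the case $\rho\le1/\alpha$. By taking $\alpha$ small, we may assume that $\rho$ exceeds any given constant. Since $\rho\le\log k$, the same then holds for $k$, $K$ and $m$.

Fix a constant $\eta\in(0,1/2)$ with $\eta\log(128/\eta)\le1/400$. Put
$$\lambda:=\frac{2\log K}{\log k}\ge2,\qquad\theta:=\lfloor\eta\rho\rfloor\ge\frac{\eta\rho}2,\qquad\beta:=\lfloor\nu^{1/178}\rfloor\ge m^{1/400},$$
and let $r$ be the least even integer with $r\ge\log K+1$. Then $2\theta\le r\le\lambda\log k$, so $16r/\theta\le32\lambda\log\lambda/\eta$. Consequently,
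$$\theta\log(16r/\theta)\le\eta\rho\,\log(128/\eta)\log\lambda\le\tfrac1{400}\log k .$$
As $k\le m$, the conditions (3) hold.

Since $|\Pi|\le\nu$, we can identify $\Pi$ with a set of nodes of the network. Impose $z_{uv}=z_v$ whenever $u<v$ in $\Pi$, and set all other links and all unused nodes to $0$. This defines a face of $Q_\nu$ that is affinely isomorphic to $O(\Pi)$.

Restricting affine functions to this face is a linear map, and it does not increase the number of failures. Every affine function on the face extends to one on $Q_\nu$ with no additional failures, by adding a large multiple of the slacks that define the face. Hence the restriction of a $(k,K)$-approximation for $Q_\nu$ is a $(k,K)$-approximation for $O(\Pi)$ of no greater size.

By Propositions 8 and 12, this size exceeds $\beta^\theta$. With room to spare,
$$\beta^{\theta-5}\ge m^{(\theta-5)/400}\ge m^{\alpha\rho-1} \tag{7}$$
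for $\alpha\le\eta/800$. ∎

## 5 Extensions

Linearity of the formulation was used only to obtain a cover. Other types of formulations yield covers too.

### 5.1 Conic formulations

Many convex approximations of chance constraints use second-order or exponential cones [17]. Call a cone *elementary* if it is a second-order cone of any dimension, or a closed pointed convex cone of dimension at most three. This includes half-lines, exponential cones and power cones. A nonzero point of an elementary cone lies in at most four of its faces.

**Theorem 13.** *Under the hypotheses of Theorem 7, suppose that a $(k,K)$-approximation for $Q_\nu$ is a linear image of*
$$L\cap(\mathcal K_1\times\dots\times\mathcal K_R),$$
*where $L$ is an affine subspace and each $\mathcal K_j$ is elementary. Then $R\ge m^{\alpha\rho-1}$.*

*Proof.* Pass to $O(\Pi)$ as in Section 4.4. For $Y\in\Omega$, choose $w^Y$ in the relative interior of the nonempty face of the formulation on which $f(\bar z_Y)=0$. Let $\mathcal K_j^Y$ be the smallest face of $\mathcal K_j$ containing $w_j^Y$.

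A feasible point $w$ lies in the face of $Y$ exactly when the segment from $w$ to $w^Y$ can be extended beyond $w^Y$ within the feasible set. This happens exactly when $w_j\in\mathcal K_j^Y$ for every $j$.

For each $j$, label the distinct faces $\mathcal K_j^Y$ with distinct strings of $\kappa:=\lceil\log|\Omega|\rceil$ bits. For each way of prescribing at most four bits, form the set of all $Y$ for which the label of $\mathcal K_j^Y$ has those bits. This gives at most $R(2\kappa+1)^4\le R\beta^5$ sets.

These sets form a cover. Indeed, let $w$ be a lift of $f\in F_k$ with $f(\bar z_U)>0$. Then $w_j\notin\mathcal K_j^U$ for some $j$. In particular $w_j\ne0$, so at most four labeled faces contain $w_j$. Four bits of the label of $\mathcal K_j^U$ suffice to exclude them all. The corresponding set contains $U$, and each of its members $Y$ has $f(\bar z_Y)>0$.

Proposition 12 gives $R>\beta^{\theta-5}$, and (7) completes the proof. ∎

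### 5.2 Binary variables

Suppose that a formulation with $R$ linear inequalities and $p$ binary variables projects onto a set between $F_k$ and $F_K$. For each assignment of the binary variables, take the $R$ sets from the proof of Proposition 8, and add the set of matrices whose face is empty. Together these form a cover, so
$$2^p(R+1)\ge m^{\alpha\rho-1}.$$
For $Q_\nu$ with $k=m$ and polynomial $K$, a compact mixed-binary formulation therefore needs $\Omega(\log^2m)$ binary variables.

## 6 Concluding remarks

A compact description of the scenarios does not ensure a compact convex approximation of the chance constraint. For the subgraphs of a complete graph, every linear formulation of polynomial size loses a factor $2^{m^{\Omega(1)}}$ in the number of failures. Quasi-polynomial size is necessary and sufficient for a polynomial loss. Our upper bounds are existence results, and we have not tried to optimize constants.

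The obstacle is specific to formulations. Let $X$ be an explicit polytope, and let $Q$ admit polynomial-time linear optimization. The standard Helly-type algorithm (see [1]) solves the linear program over the scenarios not yet discarded. It then discards at most $n+1$ scenarios that certify the optimal value or infeasibility. As long as this value exceeds that of $(\mathrm P_{k-1})$, each round discards a failure of a fixed optimal solution. After $k-1$ rounds, we obtain a solution that costs no more than that optimum and has at most $(n+1)(k-1)$ failures. By [3], the running time is polynomial in $k$ and the input size.

Three questions remain. The first is whether the polynomial loss of Theorem 6 can be achieved in quasi-polynomial size for every binary polytope with a compact formulation. The second is whether spanning trees and bipartite matchings behave like paths or like subgraphs. The third is whether semidefinite formulations with large blocks can avoid the lower bound.
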